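# Training Data Subset Selection for Regression: α-Submodularity without Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting training data for $L_2$ regularized regression under validation error constraints leads to a set function defined by a max-min problem. The main structural theorem of Sivasubramanian, Iyer, Ramakrishnan and De states that this function is $\alpha$-submodular when the regularization is strong enough. We give a short proof, based on the observation that adding a sample to any nonempty set costs approximately its squared label. The proof expands one square and uses no derivatives, optimal parameters or optimal multipliers. It also removes the Hessian assumption, improves the constant from $32$ to $10$, and treats linear and nonlinear models together. Finally, we use the same estimates to recover the approximation guarantees of their SELCON algorithm, for the initialization used in their analysis.

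## 1 Introduction

Training on a subset of the data saves computation, but the resulting model may generalize poorly. Sivasubramanian et al. [1] therefore choose the subset and the model together, while penalizing validation errors that exceed a threshold. For a fixed subset $\mathcal S$, the Lagrangian dual of this training problem has a value $f(\mathcal S)$, which is to be minimized over subsets of a given size.

Their analysis rests on the theorem that $f$ is $\alpha$-submodular. Its proof tracks optimal parameters and multipliers across several training sets, and then compares losses through a second-order Taylor expansion. As a consequence, it requires a twice differentiable loss whose Hessian is bounded above.

### 1.1 Present work

We show that a more direct argument suffices. Specifically, we make the following contributions.

**A short proof of $\alpha$-submodularity.** We compare each marginal gain of a sample $a$ with the number $y_a^2$, which does not depend on the set. The gain is always at least $y_a^2-t$, where $t$ is of order $1/\lambda$ and $\lambda$ is the regularization coefficient. On nonempty sets it is at most $y_a^2+9t$. Dividing these two bounds proves the theorem (Section 3). The whole argument is in Appendix A.2.

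**Consequences for data selection.** The same estimates give the approximation guarantees of [1] without a curvature argument (Section 4). They apply to every iteration, even under imperfect training. The proof of the main theorem does not depend on this part.

### 1.2 Related work

The closest work is [1], which contains the only earlier proof of the theorem that we know. We keep its plan of bounding one marginal gain from below and another from above. We also confine the parameters to a ball by comparison with the zero vector. This device is standard for regularized learning [2], and it appears with the same radius in [1, Appendix B.5]. We derive it where it is needed.

Approximate submodularity of training losses also arises in learning under human assistance. There, De et al. use the closed form of ridge regression [3], or the duality and stability of support vector machines [4]. For feature selection, Elenberg et al. [5] derive weak submodularity from restricted strong convexity and smoothness. These works concern other objectives, which have no validation multipliers. SELCON itself builds on the majorization-minimization method of Iyer et al. [6]. Our proofs use none of these results.

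## 2 Problem formulation

We first fix the notation and then recall the objective of [1].

### 2.1 Notation

The samples $(x_i,y_i)$ have real labels. They are indexed by a finite training set $\mathcal D$ and by nonempty finite validation groups $V_1,\dots,V_Q$. The model $h_w$ has a parameter vector $w$ with Euclidean norm $\|w\|$. We fix a regularization coefficient $\lambda>0$, a penalty $C\ge0$ and an error threshold $\delta$. The regularized loss of a training sample $a$ is

$$L_a(w)=\lambda\|w\|^2+(y_a-h_w(x_a))^2 .$$

### 2.2 Problem setting for data selection

For $\mathcal S\subseteq\mathcal D$ and $\mu\in[0,C]^Q$, let

$$F(w,\mu,\mathcal S)=\sum_{i\in\mathcal S}L_i(w)+\sum_{q=1}^Q\mu_q\Big[\frac1{|V_q|}\sum_{j\in V_q}(y_j-h_w(x_j))^2-\delta\Big],$$

$$f(\mathcal S)=\sup_{\mu\in[0,C]^Q}\ \inf_w\ F(w,\mu,\mathcal S).$$

This value is finite, since $F\ge-CQ|\delta|$ and $F(0,\mu,\mathcal S)$ is bounded in $\mu$. We write $\sup$ and $\inf$ because we never need the extrema to be attained. The data selection problem asks for a set $\mathcal S^*$ that minimizes $f(\mathcal S)$ subject to $|\mathcal S|=k$.

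## 3 Characterization of $f(\mathcal S)$

We now state the main theorem, beginning with the properties involved.

**Definition 1.** For $a\notin\mathcal S$, write $f(a\mid\mathcal S)=f(\mathcal S\cup\{a\})-f(\mathcal S)$.

1. *Monotonicity:* $f$ is monotone if all these marginal gains are nonnegative.
2. *$\alpha$-submodularity:* $f$ is $\alpha$-submodular if $f(a\mid\mathcal S)\ge\alpha f(a\mid\mathcal T)$ whenever $\mathcal S\subseteq\mathcal T$ and $a\in\mathcal D\setminus\mathcal T$.

### 3.1 Monotonicity of $f(\mathcal S)$

The first property needs no assumption on the model (proof in Appendix A.1).

**Proposition 2** ([1]). *The function $f$ is monotone.*

### 3.2 $\alpha$-submodularity of $f(\mathcal S)$

We prove the main theorem in the following stronger form (proof in Appendix A.2).

**Theorem 3.** *Suppose that $|y|\le y_{\max}$ and $|h_w(x)|\le H\|w\|$ for all samples $(x,y)$ and all $w$. Suppose also that $|y_a|\ge y_{\min}>0$ for all $a\in\mathcal D$. If $\lambda\ge10(1+CQ)^2y_{\max}^2H^2/y_{\min}^2$, then $f$ is $\alpha$-submodular with*

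$$\alpha=1-\frac{10(1+CQ)^2y_{\max}^2H^2}{\lambda\,y_{\min}^2}.$$

*Proof sketch:* Adding $a$ to the training set adds $L_a$ to $F$. This function is nowhere much smaller than $y_a^2$. If the set is already nonempty, only parameters of norm $O(1/\lambda)$ matter, and for these $L_a$ is not much larger than $y_a^2$ either.

Both $\alpha$-submodularity results of [1, Section 3.2] are special cases (proof in Appendix A.3).

**Corollary 4** ([1]).

*(i) (Main theorem.) Suppose that $|y|\le y_{\max}$, that $|h_w(x)|\le H\|w\|$, and that the eigenvalues of $\nabla_w^2(y-h_w(x))^2$ are at most $2\chi_{\max}^2$. Suppose further that*

$$\ell^*=\min_{a\in\mathcal D}\min_w\big[\chi_{\max}^2\|w\|^2+(y_a-h_w(x_a))^2\big]>0 .$$

*If $\lambda\ge\max\{\chi_{\max}^2,\ 32(1+CQ)^2y_{\max}^2H^2/\ell^*\}$, then $f$ is $\alpha$-submodular with*

$$\alpha\ge\widehat\alpha_f=1-\frac{32(1+CQ)^2y_{\max}^2H^2}{\lambda\ell^*}.$$

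*(ii) (Linear models.) Suppose that $h_w(x)=w^\top x$, $\|x\|\le x_{\max}$ and $0<y_{\min}\le|y|\le y_{\max}$. Put $\Lambda=16(1+CQ)^2y_{\max}^2x_{\max}^2/y_{\min}^2$. If $\lambda\ge\max\{x_{\max}^2,\Lambda\}$, then $f$ is $\alpha$-submodular with $\alpha\ge1-\Lambda/\lambda$.*

Theorem 3 also covers nondifferentiable models, such as $h_w(x)=\max\{0,w^\top x\}$.

### 3.3 Differences with the earlier proof

The proof in [1] takes the minimizer of $L_a$ as its reference point. We use the explicit value $L_a(0)=y_a^2$, and three parts of the earlier argument become unnecessary.

**The second-order step.** There is no single-sample minimizer, stationarity condition, Taylor remainder or eigenvalue bound.

**The exchange of optimizers.** In [1], two chains of inequalities evaluate the parameters optimal for one set at the multipliers optimal for another. Our bounds on $L_a$ are constants, so they pass directly through $\sup\inf$.

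**The separate linear analysis.** The constant $16$ is obtained in [1] from the normal equations and the Sherman–Morrison formula. Here the general constant is already smaller.

## 4 The SELCON algorithm

In this section, we apply our estimates to the algorithm of [1]. We assume the hypotheses of Corollary 4(i), with $\widehat\alpha_f>0$ so that the algorithm is defined.

### 4.1 Outline of SELCON

Training supplies a set function $\widehat f$ with $|\widehat f-f|\le\epsilon$. Perfect training is the case $\epsilon=0$.

**The iterative procedure.** Given the current set $\mathcal S$, the algorithm computes the scores

$$m[i]=\begin{cases}\widehat\alpha_f\,\widehat f(i\mid\mathcal S\setminus\{i\}),& i\in\mathcal S,\\[2pt] \widehat f(i\mid\emptyset)/\widehat\alpha_f,& i\notin\mathcal S.\end{cases}$$

The next set consists of the $k$ samples of smallest score, with ties broken arbitrarily.

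**Initialization.** The proofs in [1, Appendices C.2 and C.3] take the first iterate to consist of the $k$ samples with the smallest singleton values. This is the update applied to $\mathcal S=\emptyset$, and we use the same start. The pseudocode in [1] allows an arbitrary initial set of size $k$, but the stated guarantee is false in that generality (Appendix B.2).

### 4.2 Approximation guarantee

One statement covers both perfect and imperfect training (proof in Appendix B.1). Put

$$t=\frac{(1+CQ)^2y_{\max}^2H^2}{\lambda},\qquad \ell=\min_{a\in\mathcal D}\inf_wL_a(w),\qquad\widehat\kappa_f=1-\frac{\ell^*}{(1+CQ)y_{\max}^2}.$$

**Theorem 5.** *With the above initialization, every iterate $\widehat{\mathcal S}$ satisfies*

$$\frac{f(\widehat{\mathcal S})}{f(\mathcal S^*)}\ \le\ 1+\frac{11t+\min\{2k,4\}\,\epsilon}{\ell}\ \le\ \frac{k}{\widehat\alpha_f\big(1+(k-1)(1-\widehat\kappa_f)\widehat\alpha_f\big)}+\frac{2k\epsilon}{\ell}.$$

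**Discussion on the approximation ratio.** The last expression is the bound of [1]. Under perfect training, the middle expression is at most $43/32$. Our argument uses the regression structure of $f$, whereas the curvature argument of [1] is aimed at general monotone $\alpha$-submodular functions.

## 5 Conclusion

Under strong regularization, the marginal gain of a sample on any nonempty set is close to its squared label. This fact gives the $\alpha$-submodularity theorem of [1] with fewer assumptions and a better constant, and it also explains the guarantees for SELCON. For small $\lambda$, the zero model is no longer a good reference, and a different analysis would be needed.

# Appendix

## A Proofs of the results in Section 3

### A.1 Proof of Proposition 2

Since $L_a\ge0$, we have $F(w,\mu,\mathcal S\cup\{a\})\ge F(w,\mu,\mathcal S)$. Take $\sup_\mu\inf_w$ on both sides. ∎

### A.2 Proof of Theorem 3

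Write

$$r=\|w\|,\qquad R=\frac{2(1+CQ)y_{\max}H}{\lambda},\qquad t=\frac{\lambda R^2}{4}=\frac{(1+CQ)^2y_{\max}^2H^2}{\lambda}.$$

Then $\alpha=1-10t/y_{\min}^2$ and $2y_{\max}H\le\lambda R$. The hypothesis on $\lambda$ gives $10t\le y_{\min}^2$ and $H^2\le\lambda/4$. Expanding the square, every sample satisfies

$$-2y_{\max}Hr\ \le\ (y-h_w(x))^2-y^2\ \le\ 2y_{\max}Hr+H^2r^2. \tag{1}$$

*Lower bound.* By (1), $L_a(w)\ge y_a^2+\lambda r(r-R)\ge y_a^2-t$ for all $w$. Add $F(w,\mu,\mathcal S)$ to both sides and take $\sup_\mu\inf_w$. For every $\mathcal S$ and every $a\notin\mathcal S$, this gives

$$f(a\mid\mathcal S)\ge y_a^2-t. \tag{2}$$

*Upper bound.* Let $\mathcal T\neq\emptyset$ and $a\notin\mathcal T$. The squared errors in $F(w,\mu,\mathcal T)$ have nonnegative weights with total $|\mathcal T|+\sum_q\mu_q\le(1+CQ)|\mathcal T|$. Since $h_0=0$ on the samples, (1) gives

$$F(w,\mu,\mathcal T)-F(0,\mu,\mathcal T)\ \ge\ |\mathcal T|\,\lambda r(r-R). \tag{3}$$

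Hence every $w$ with $r>R$ is worse than $0$, and restricting to $r\le R$ leaves $\inf_wF(w,\mu,\mathcal T)$ unchanged. For $r\le R$, (1) gives $L_a(w)\le y_a^2+2\lambda R^2+H^2R^2\le y_a^2+9t$. Therefore

$$f(\mathcal T\cup\{a\})\ \le\ \sup_\mu\inf_{\|w\|\le R}\big[F(w,\mu,\mathcal T)+L_a(w)\big]\ \le\ f(\mathcal T)+y_a^2+9t. \tag{4}$$

*The ratio.* Let $\mathcal S\subseteq\mathcal T$ and $a\notin\mathcal T$. Both marginal gains are positive by (2). If $\mathcal T=\emptyset$, they are equal. Otherwise, (2) and (4) give

$$\frac{f(a\mid\mathcal S)}{f(a\mid\mathcal T)}\ \ge\ \frac{y_a^2-t}{y_a^2+9t}\ =\ 1-\frac{10t}{y_a^2+9t}\ \ge\ 1-\frac{10t}{y_{\min}^2}=\alpha. \qquad ∎$$

### A.3 Proof of Corollary 4

For (i), taking $w=0$ in the definition of $\ell^*$ shows that $y_a^2\ge\ell^*$ for all $a\in\mathcal D$. Apply Theorem 3 with $y_{\min}=\sqrt{\ell^*}$, and use $10\le32$. For (ii), apply it with $H=x_{\max}$, and use $10\le16$. ∎

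## B Proofs of the results in Section 4

### B.1 Proof of Theorem 5

By Appendix A.3, the estimates (2)–(4) apply. Let $M(\mathcal S)=\sup_\mu F(0,\mu,\mathcal S)$, which equals $\sum_{i\in\mathcal S}y_i^2$ plus a constant independent of $\mathcal S$. For nonempty $\mathcal S$, inequality (3) and the choice $w=0$ give

$$M(\mathcal S)-|\mathcal S|\,t\ \le\ f(\mathcal S)\ \le\ M(\mathcal S). \tag{5}$$

*The case $k\ge2$.* We show by induction that the current set $\mathcal S$ satisfies

$$y_i^2\le y_j^2+10t+4\epsilon\qquad\text{for all } i\in\mathcal S,\ j\in\mathcal D\setminus\mathcal S. \tag{6}$$

This is vacuous for $\mathcal S=\emptyset$. Let $\mathcal S'$ be the next set, and take $i\in\mathcal S'$ and $j\notin\mathcal S'$, so that $m[i]\le m[j]$. There are three possibilities.

- If $j\notin\mathcal S$ and $i\in\mathcal S$, the induction hypothesis applies.
- If $j\notin\mathcal S$ and $i\notin\mathcal S$, then $\widehat f(\{i\})\le\widehat f(\{j\})$. By (5), $y_i^2\le y_j^2+t+2\epsilon$.
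- If $j\in\mathcal S$, then $\mathcal S\setminus\{j\}\ne\emptyset$. So (4) gives $m[j]\le\widehat\alpha_fU$, where $U=y_j^2+9t+2\epsilon\ge0$. By (2), $m[i]$ equals $\widehat\alpha_fd$ or $d/\widehat\alpha_f$ for some $d\ge y_i^2-t-2\epsilon$. In either case $d\le U$, which is the required inequality.

This proves (6). Pairing the elements of $\widehat{\mathcal S}\setminus\mathcal S^*$ with those of $\mathcal S^*\setminus\widehat{\mathcal S}$, we obtain from (5) and (6)

$$f(\widehat{\mathcal S})\le M(\widehat{\mathcal S})\le M(\mathcal S^*)+k(10t+4\epsilon)\le f(\mathcal S^*)+k(11t+4\epsilon).$$

*The case $k=1$.* Put $U=f(\mathcal S^*)+\epsilon-\widehat f(\emptyset)$, which is nonnegative by monotonicity. The first iterate $\{j\}$ minimizes $\widehat f$ over singletons, so $\widehat f(j\mid\emptyset)\le U$. This property persists: if $i$ replaces $j$, then $\widehat f(i\mid\emptyset)\le\widehat\alpha_f^{\,2}\,\widehat f(j\mid\emptyset)\le U$. Hence every iterate satisfies $f(\widehat{\mathcal S})\le f(\mathcal S^*)+2\epsilon$.

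*The ratio.* We have $\ell\ge\ell^*>0$ because $\lambda\ge\chi_{\max}^2$, and taking $\mu=0$ shows that $f(\mathcal S^*)\ge k\ell$. Dividing by $f(\mathcal S^*)$ proves the first inequality of the theorem in both cases. The second follows from

$$1+\frac{11t}{\ell}\ \le\ \frac1{1-32t/\ell^*}=\frac1{\widehat\alpha_f}\qquad\text{and}\qquad0<(1-\widehat\kappa_f)\,\widehat\alpha_f\le1. \qquad ∎$$

### B.2 Dependence on the initial set

Take $C=0$, $k=1$, the scalar model $h_w(x)=w$, and two training samples with $y_1=1$ and $y_2=2$. Then $H=\chi_{\max}=1$, $y_{\max}=2$ and $\ell^*=1/2$. For $\lambda=384$ we have $\widehat\alpha_f=1/3$, so the ratio stated in [1] for perfect training is $3$.

Here $f(\emptyset)=0$ and $f(\{i\})=c\,y_i^2$, where $c=\lambda/(\lambda+1)$. At the initial set $\{2\}$, the scores are $m[2]=4c/3$ and $m[1]=3c$. The algorithm therefore stays at $\{2\}$, whose value is $4$ times the optimum. Thus the approximation guarantee requires some restriction on the initial set.
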